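\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\parabol}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Optimal Inapproximability of the Reachable Set Growth Rate for Linear Time-Invariant Systems with a Norm-Bound Integral Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear time-invariant systems whose disturbance obeys a norm-bound integral quadratic constraint on every initial time interval. One paraboloid, given by a Riccati inequality, estimates the exponential growth rate of the reachable set within a factor of two. We prove that achieving any smaller constant factor is NP-hard. More precisely, for fixed $\eps\in(0,1/4)$ and $t\ge 2/\eps$, it is NP-hard to decide whether the reachable set at time $t$ contains the unit-rate paraboloid of time $(1-\eps)t$ or is contained in that of time $(1/2+\eps)t$. The data are rational numbers in binary, and the dimension of the disturbance is part of the input. The proof establishes optimal hardness for the peak-to-average ratio of multichannel multitone signals. With two norm-bound constraints and $n$ states, the growth rate is NP-hard to approximate within $n^{1/2-\eps}$, even for polynomially bounded data.
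\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
This paper asks how accurately one can compute the reachable set of a Linear Time-Invariant (LTI) system under an Integral Quadratic Constraint (IQC) that holds at all times. Rousse, Garoche and Henrion \cite{rousse} store the running integral in an extra state and enclose the reachable set in paraboloids governed by a Riccati equation. A scaling keeps these paraboloids bounded at each time even when the small-gain condition fails, and the method handles dozens of states. They also ask for overapproximations that converge to the reachable set, and obtain them under two topological assumptions. Their work leaves open whether any method of comparable cost can be substantially more accurate than paraboloids.

For the norm-bound IQC, we show that the worst-case answer is no, unless $\mathsf{P}=\mathsf{NP}$. Let $\lambda$ be the growth rate of the reachable set and $\sigma$ the best rate of a paraboloid of fixed shape. The number $\sigma$ is easy to compute, and a short argument from network theory gives $\sigma/2\le\lambda\le\sigma$. Our main theorem says that it is NP-hard to tell the two ends of this interval apart.

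The mechanism is as follows. In the systems we construct, a stored energy oscillates rapidly. Its average drives the growth, but the constraint must hold at its peak. So $\lambda/\sigma$ is essentially the best average-to-peak ratio over all oscillations. This ratio depends on the integer relations between the natural frequencies, and these relations can encode a satisfiability problem.

\paragraph*{Related work}
When the IQC is imposed only at the final time, Riccati equations describe the reachable set exactly \cite{savkin}. Finite-horizon IQC bounds are developed in \cite{jonsson,seiler}. For stability, the S-procedure is lossless even with several time-invariant constraints \cite{treil,megretski}. In discrete time, Van Scoy and Lessard \cite{vanscoy} study the analogue of $\sigma$. Under a technical condition, they construct non-convergent trajectories when it lies on the stability boundary. Their statements about other rates reweight the IQC by the rate in question, as in \cite{boczar}. Here, as in \cite{rousse}, the IQC is fixed.

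Classical hardness results in robust control use a growing number of uncertainty blocks \cite{braatz,blondel}. We use one unstructured block, for which the small-gain theorem settles robust stability. Li and Zhou \cite{lizhou} recently found optimal approximation exponents for the transient peak of a stable system without disturbance. For such systems the growth rate is the spectral abscissa, which is easy to compute.

Several known tools enter the proofs. The starting points are the hardness theorems of Dinur and Steurer \cite{dinur} and of H{\aa}stad and Zuckerman \cite{hastad,zuckerman}. Decoding short lists of labels is standard in reductions from Label Cover; see \cite{briet} for an application to a norm maximization problem. Flattening a trigonometric sum by random signs goes back to Salem and Zygmund \cite{salem}. Forcing a peak by a product weight is a variant of the Riesz products used for lacunary series \cite{rudin}. See \cite{boydcrest} for the design of signals with low peaks. The bound $\lambda\ge\sigma/2$ combines the passive embedding idea of Desoer and Kuh \cite{desoer} with an inequality of Brune \cite{brune}. We prove it to fix the benchmark; the contribution is the matching hardness.

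\paragraph*{Contributions}
To our knowledge, the following results are new.
\begin{itemize}
\item With one norm-bound IQC, approximating $\lambda$ within any constant factor below $2$ is NP-hard. The gap holds for the reachable sets themselves, at a fixed horizon (Theorem~\ref{thm:main}). The instances have as many disturbances as states, and entries that are exponentially large but have polynomially many bits.
\item Unless $\mathsf{NP}=\mathsf{coNP}$, no efficiently checkable certificates of polynomial size guarantee such a factor. Exponential stability under one exponentially weighted norm-bound IQC is coNP-hard (Corollary~\ref{cor:main}).
\item The least peak-to-average power ratio of a multichannel signal with prescribed distinct frequencies lies in $[1,2]$. For frequencies given in binary, it is NP-hard to tell the two ends apart (Theorem~\ref{thm:tones}).
\item For polynomially bounded data and horizon, the largest reachable value of a coordinate is NP-hard to approximate within $2^n$ (Theorem~\ref{thm:small}). For such data and two norm-bound IQCs, $\lambda$ is NP-hard to approximate within $n^{1/2-\eps}$ (Theorem~\ref{thm:two}). Several constraints are proposed as future work in \cite{rousse}.
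\end{itemize}

\paragraph*{Outline}
Section~\ref{sec:parab} gives the guarantee of one paraboloid. Section~\ref{sec:tones} treats multitone signals. Section~\ref{sec:main} turns them into systems and proves the main theorem. Section~\ref{sec:small} deals with small data and with two constraints.

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\langle f\rangle$ for the mean of $f$ over $[0,2\pi]$. We identify $\C^N$ with $\R^{2N}$.

Inputs of algorithms are rational and written in binary. Data are \emph{polynomially bounded} if all numerators and denominators are bounded by a fixed polynomial in the number of states. To approximate $y\ge0$ \emph{within a factor} $c$ is to return a number in $[y,cy]$. It is \emph{NP-hard to distinguish} one case from another if some polynomial-time map sends satisfiable Boolean formulas to the first case and unsatisfiable ones to the second.

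\subsection{System}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $Q\succeq0$. For a locally square integrable disturbance $w$, consider
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bw,\qquad \dot x_q=x^\T Qx-|w|^2 .
\end{equation}
A solution is \emph{admissible} if $x_q\ge0$ throughout its interval of definition. This is the model of \cite{rousse} with no known input and $M=\operatorname{diag}(Q,-I)$. With $Q=C^\T C$, admissibility means
\[
\int_0^\tau|w|^2\le x_q(0)+\int_0^\tau|Cx|^2\quad\text{for all }\tau .
\]
We call this a \emph{norm-bound IQC}. It holds when $w$ is the image of $Cx$ under a causal operator of gain at most one.

The reachable set $\reach(\mathcal Z_0,t)$ consists of the values $(x(t),x_q(t))$ of admissible solutions that start in $\mathcal Z_0$. Admissibility is preserved by the \emph{dilations} $(x,w,x_q)\mapsto(cx,cw,c^2x_q)$.

\subsection{Paraboloids}
For $E\succ0$ and $r\ge0$, let
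\[
\parabol(E,r)=\{(x,x_q): x_q\ge0,\ x^\T Ex+x_q\le r\}.
\]

\begin{defn}[Growth rate and Riccati rate]
The \emph{growth rate} of \eqref{eq:sys} is
\[
\lambda=\limsup_{t\to\infty}\frac1{2t}\log\sup\bigl\{|x|^2+x_q:(x,x_q)\in\reach(\parabol(E,1),t)\bigr\}.
\]
By dilation, it does not depend on $E\succ0$. The \emph{Riccati rate} $\sigma$ is the infimum of the $\alpha>0$ for which some $E\succ0$ satisfies
\begin{equation}
\label{eq:ric}
A^\T E+EA+EBB^\T E+Q\preceq2\alpha E .
\end{equation}
\end{defn}
The constant solution $(0,1)$ shows that $\lambda\ge0$.

\subsection{Problem Statement}
\begin{prob}
\label{pb:one}
Find the best constant factor within which $\lambda$ can be approximated in polynomial time.
\end{prob}
Property~\ref{prop:half} and Theorem~\ref{thm:main} show that the threshold is $2$, unless $\mathsf{P}=\mathsf{NP}$.

\begin{prob}
\label{pb:two}
Decide whether some constant factor remains achievable with two constraints.
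\end{prob}
Theorem~\ref{thm:two} shows that none does, unless $\mathsf{P}=\mathsf{NP}$.

\section{Overapproximation with One Paraboloid}
\label{sec:parab}
This section shows that $\lambda\le\sigma\le2\lambda$.

\begin{prop}
\label{prop:over}
If $E\succ0$ and $\alpha>0$ satisfy \eqref{eq:ric}, then $\reach(\parabol(E,1),t)\subseteq\parabol(E,e^{2\alpha t})$ for all $t\ge0$. Hence $\lambda\le\sigma$.
\end{prop}
\begin{proof}
Let $h=x^\T Ex+x_q$. Completing the square gives $\dot h\le2\alpha x^\T Ex-|w-B^\T Ex|^2$. This is at most $2\alpha h$ when $x_q\ge0$.
\end{proof}

With equality in \eqref{eq:ric}, this is the time-varying paraboloid of \cite[Theorem~2]{rousse} for the constant scaling function $2\alpha$.

By the strict bounded real lemma \cite{zhou}, the following are equivalent for $\alpha>0$:
\begin{itemize}
\item $\sigma<\alpha$;
\item $A-\alpha I$ is Hurwitz and $\|C(sI-A)^{-1}B\|<1$ for $\re s\ge\alpha$.
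\end{itemize}
The second condition is an eigenvalue test on $A$ and on a Hamiltonian matrix \cite{bbk}. Bisection therefore computes $\sigma$ to $k$ binary places in time polynomial in $k$ and the input size.

\begin{prop}
\label{prop:half}
Every system \eqref{eq:sys} satisfies $\lambda\ge\sigma/2$.
\end{prop}
\begin{proof}
Put $\beta=\sigma/2$ and suppose $\lambda<\beta$. The above test fails at $\alpha=\sigma$. So there are complex $s_0$, $x_0\ne0$ and $w_0$ with
\[
s_0x_0=Ax_0+Bw_0,\qquad |w_0|\le|Cx_0|,\qquad \re s_0\ge\sigma,\qquad \im s_0\ge0 .
\]
We use the following observation. Let $e^{st}(\xi,w)$ solve the state equation, with $\xi\ne0$. If $\int_0^t\dot x_q$ is bounded below along its real and imaginary parts, then both parts are admissible for a suitable $x_q(0)$. By dilation, $\lambda\ge\re s$.

\emph{Reduction to a scalar loop.}
Let $Z=[\re Cx_0\ \ \im Cx_0]$ and $Y=[\re w_0\ \ \im w_0]$. The $2\times2$ matrix $Z^\T Z-Y^\T Y$ has nonnegative trace. If it were positive semidefinite, the observation would give $\lambda\ge\sigma$. So it equals $aa^\T-cc^\T$ with $a\perp c$ and $|a|\ge|c|>0$. By equality of Gram matrices, some real $U$ with $\|U\|\le1$ satisfies
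\[
U\begin{bmatrix}Z\\c^\T\end{bmatrix}=\begin{bmatrix}Y\\a^\T\end{bmatrix}.
\]
Its bottom right entry $u$ has $|u|<1$. Otherwise the rest of the last row would vanish and $a=\pm c$.

Setting $(w,y)=U(Cx,v)$ defines a system with scalar input $v$ and scalar output $y$, along which $\dot x_q\ge y^2-v^2$. Taking $v=0$ shows that its eigenvalues have real part at most $\lambda$. Its transfer function $G$ is thus analytic on $\mathbb H=\{\re s>\beta\}$. Also $G(\infty)=u$ and $|G(s_0)|=|a|/|c|\ge1$.

\emph{Lossless terminations.}
Let $\Delta(s)$ be $\pm1$, or $\pm(k-s)/(k+s)$ with $k>0$. If $v=\Delta y$, then $y^2-v^2$ is the derivative of a nonnegative storage function. Suppose $G(s)\Delta(s)=1$ at some $s\in\mathbb H$. The resulting exponential solution has a nonzero state, because $|G(s)|\ge1>|u|$. The observation then gives $\lambda>\beta$.

So there is no such $s$. Hence $\Phi=(1-G)/(1+G)$ has no zero or pole in $\mathbb H$, and it never equals $-s/k$ or $-k/s$ there. In other words, $s\Phi$ and $s/\Phi$ omit $(-\infty,0]$.

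The principal square roots of these two functions have positive real part on $\mathbb H$ and are real on the real axis. Brune's inequality \cite{brune}, a case of the Schwarz--Pick lemma, states that any such analytic function $f$ satisfies $|\arg f(s)|\le|\arg(s-\beta)|$. With the branch of $\arg\Phi$ that vanishes on the real axis, we get
\[
|\arg\Phi(s_0)|\le2\arg(s_0-\beta)-\arg s_0 .
\]
The right side lies in $[0,\pi)$. It is the argument of $(s_0-\beta)^2/s_0=s_0-2\beta+\beta^2/s_0$, which has positive real part. So $\re\Phi(s_0)>0$, which contradicts $|G(s_0)|\ge1$.
\end{proof}

One paraboloid therefore gives, in polynomial time, a number in $[\lambda,2\lambda+2^{-k}]$.

\section{Peaks of Multitone Signals}
\label{sec:tones}
We first give an arithmetic condition that forces a high peak. We then build frequencies from an instance of Label Cover.

\subsection{Flat and peaked tone systems}
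A \emph{tone system} consists of distinct positive integers $\omega_1,\dots,\omega_N$ and a partition of the \emph{tones} $1,\dots,N$ into \emph{channels} $J_e$. For $x\in\C^N$, let
\[
\Omega x=(i\omega_jx_j)_j,\qquad F(x)=\sum_e\Bigl(\re\sum_{j\in J_e}x_j\Bigr)^2 .
\]
As a real matrix, $\Omega$ is skew-symmetric with integer entries, and $e^{2\pi\Omega}=I$. The quantity $F(e^{t\Omega}x)$ is the instantaneous power of the signal with amplitudes $x$. We have
\[
0\le F(x)\le N|x|^2,\qquad \langle F(e^{t\Omega}x)\rangle=\tfrac12|x|^2 .
\]
A single tone has peak power $|x|^2$. So the least peak-to-average ratio over $x\ne0$ lies in $[1,2]$.

\begin{defn}
A tone system is \emph{$\eta$-flat} if some $x\ne0$ satisfies $\bigl|F(e^{t\Omega}x)-\frac12|x|^2\bigr|\le\eta|x|^2$ for all $t$. It is \emph{$\eta$-peaked} if every $x$ satisfies $\max_tF(e^{t\Omega}x)\ge(1-\eta)|x|^2$.
\end{defn}

An \emph{$L$-relation} is a nonzero $k\in\mathbb Z^N$ such that $\sum_jk_j\omega_j=0$ and $\sum_{j\in J_e}|k_j|\le L$ for every channel.

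\begin{prop}
\label{prop:peak}
If $L\ge2$ is even and there is no $L$-relation, then the tone system is $(1/L)$-peaked.
\end{prop}
\begin{proof}
Fix $x\neq0$ and discard the channels on which it vanishes. With independent uniform angles $\theta_j$, put
\[
f_e(t)=\re\sum_{j\in J_e}x_je^{i\omega_jt},\qquad g_e=\sum_{j\in J_e}x_je^{i\theta_j}.
\]
Let $0\le n_e\le L$. The product $\prod_ef_e^{n_e}$ expands into exponentials $\exp(it\sum_jk_j\omega_j)$ with $\sum_{j\in J_e}|k_j|\le L$. Only $k=0$ has nonzero mean, exactly as for independent angles. Hence
\[
\Bigl\langle\prod_ef_e^{n_e}\Bigr\rangle=\prod_e\Ex(\re g_e)^{n_e}.
\]
The weight $\rho=\prod_ef_e^{L-2}$ is nonnegative and has positive mean. Therefore
\[
\max_tF(e^{t\Omega}x)\ge\frac{\langle\rho\sum_ef_e^2\rangle}{\langle\rho\rangle}
=\sum_e\frac{\Ex(\re g_e)^L}{\Ex(\re g_e)^{L-2}} .
\]
The law of $g_e$ is rotation invariant, so $\Ex(\re g_e)^{2r}=4^{-r}\binom{2r}{r}\Ex|g_e|^{2r}$. By H\"older's inequality, the term of index $e$ is
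\[
\frac{L-1}{L}\,\frac{\Ex|g_e|^L}{\Ex|g_e|^{L-2}}\ge\frac{L-1}{L}\,\Ex|g_e|^2=\frac{L-1}{L}\sum_{j\in J_e}|x_j|^2 .
\]
Summing over $e$ ends the proof.
\end{proof}

\begin{exmp}
Give each tone its own channel. The frequencies $\omega_j=(2L+1)^j$ have no $L$-relation, so the system is $(1/L)$-peaked. With $\omega_j=j$, a random choice of $x_j\in\{1,i\}$ shows that it is $O(\sqrt{\log N/N})$-flat \cite{salem}. The construction below hides a flat subsystem among frequencies that otherwise behave like the first family.
\end{exmp}

\subsection{Frequencies from Label Cover}
\label{ssec:lc}
An instance of Label Cover is a bipartite multigraph with $\ell$ edges, an alphabet $\Sigma$, and a set $\pi_e\subseteq\Sigma^2$ for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\pi_e$. The \emph{value} is the largest fraction of edges satisfied by a labeling.

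Dinur and Steurer \cite[Corollary~1.4]{dinur} prove that, for every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-c}$. Here $s$ is the instance size and $|\Sigma|\le s$. Their edges may carry weights of total mass one. Replacing an edge of weight $\mu$ by $\lceil\mu s^2\rceil$ parallel edges preserves value $1$ and raises the value by at most $1/s$. Taking $c=8$, we may thus assume that $\ell$ is large, that $|\Sigma|\le\ell$, and that the value is $1$ or at most $(\log\ell)^{-7}$.

Fix an even $L\ge2$. Let $\delta=\lceil\log_2\ell\rceil^{-2}$, and let $p$ be a prime with $\ell^3<p\le2\ell^3$.

The tones are the triples $(e,a,a')$ with $(a,a')\in\pi_e$. Number them $1,\dots,N$, so that $N<p$. The channel $J_e$ consists of the tones of edge $e$. We also form \emph{groups} $K$ of tones, each with a \emph{capacity} $d_K$:
\begin{itemize}
\item the group of all tones, with capacity $\lfloor\delta\ell\rfloor$;
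\item for each vertex $u$ and label $a$, the group $K_{u,a}$ of tones whose edge is incident to $u$ and which give $u$ the label $a$, with capacity $\lfloor\delta\deg u\rfloor$.
\end{itemize}
Define an integer matrix $H$ with one row for each pair $(K,r)$, $0\le r<d_K$. Its entry in column $j$ is $j^r\bmod p$ if $j\in K$, and $0$ otherwise. Number the rows $\nu=0,1,\dots$ and set
\begin{equation}
\label{eq:freq}
\omega_j=\sum_\nu H_{\nu j}R^\nu,\qquad R=2pL\ell .
\end{equation}
These integers are computable in polynomial time.

\begin{prop}
\label{prop:groups}
Let $k\in\mathbb Z^N$ satisfy $\sum_j|k_j|\le L\ell$ and $\sum_jk_j\omega_j=0$. Every group $K$ that meets the support of $k$ contains more than $d_K$ elements of that support.
\end{prop}
\begin{proof}
The entries of $Hk$ are smaller than $R/2$ in modulus, so \eqref{eq:freq} forces $Hk=0$. Restrict $H$ to the rows of $K$. Any $d_K$ or fewer of its columns indexed by $K$ are distinct Vandermonde columns modulo $p$. They are linearly independent modulo $p$, hence over $\mathbb Q$.
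\end{proof}

The group of all tones has capacity at least $2$. So the $\omega_j$ are positive and distinct, and we have a tone system.

\subsection{Hardness of the peak-to-average ratio}
\begin{thm}
\label{thm:tones}
For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish $\eta$-flat tone systems from $\eta$-peaked ones, when frequencies are given in binary.
\end{thm}
\begin{proof}
Use the construction of Section~\ref{ssec:lc} with an even $L\ge1/\eta$.

\emph{Value one.}
A labeling that satisfies every edge selects one tone in each channel. Let $T$ be this set of $\ell$ tones. For each vertex $u$, it meets at most one group $K_{u,a}$. The number $d$ of rows of $H$ that do not vanish on $T$ therefore satisfies
\[
d\le\delta\ell+\delta\sum_u\deg u=3\delta\ell .
\]
For $j\in T$ and $\psi\in(\R/2\pi\mathbb Z)^d$, let $\phi_j(\psi)=\sum_\nu H_{\nu j}\psi_\nu$, the sum being over these rows. Then $\omega_jt=\phi_j(\psi)$ when $\psi_\nu=R^\nu t$.

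Take a uniform grid with $\ell^5$ points in each coordinate of $\psi$. Rounding to the grid changes $2\phi_j$ by at most $2\pi dp/\ell^5\le\eta$. For independent random signs $s_j$, Hoeffding's inequality gives, at each grid point,
\[
\Pr\Bigl(\Bigl|\sum_{j\in T}s_j\cos2\phi_j(\psi)\Bigr|>\eta\ell\Bigr)\le2e^{-\eta^2\ell/2}.
\]
The grid has at most $\exp(15\delta\ell\log\ell)=e^{o(\ell)}$ points. So for large $\ell$, some choice of signs gives $|\sum_{j\in T}s_j\cos2\omega_jt|\le2\eta\ell$ for all $t$.

For $j\in T$, put $x_j=1$ if $s_j=1$ and $x_j=i$ if $s_j=-1$. Put $x_j=0$ off $T$. Then $|x|^2=\ell$ and
\[
F(e^{t\Omega}x)=\frac\ell2+\frac12\sum_{j\in T}s_j\cos2\omega_jt .
\]
The system is $\eta$-flat.

\emph{Small value.}
Suppose that there is an $L$-relation, with support $T$. Each channel contains at most $L$ tones of $T$. By Property~\ref{prop:groups}, $|T|>\delta\ell$. So $T$ meets more than $\delta\ell/L$ channels.

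For a vertex $u$, let $\Lambda_u$ be the set of labels $a$ such that $K_{u,a}$ meets $T$. These groups are disjoint, and each contains more than $\delta\deg u$ tones of $T$. Together they contain at most $L\deg u$ tones of $T$. Hence $|\Lambda_u|\le L/\delta$.

Label each vertex independently and uniformly from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty. An edge whose channel meets $T$ is satisfied with probability at least $(\delta/L)^2$. The value is therefore at least $(\delta/L)^3$, which exceeds $(\log\ell)^{-7}$ for large $\ell$.

So an instance of small value has no $L$-relation. By Property~\ref{prop:peak}, its tone system is $\eta$-peaked.
\end{proof}

\section{Optimality of Paraboloids}
\label{sec:main}
We now build a system whose growth is controlled by the average-to-peak ratio of a given quadratic form. We bound its reachable set from inside and from outside, and then apply Theorem~\ref{thm:tones}.

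\subsection{A system with prescribed stored energy}
\label{ssec:system}
Let $\Omega$ be a rational skew-symmetric matrix with $e^{2\pi\Omega}=I$, and let $V(x)=x^\T Ex$ with $E$ rational. Let $0<\eta\le1/10$, and let $\Gamma$ be an integer such that
\begin{equation}
\label{eq:Gamma}
\Gamma\ge100/\eta,\qquad\|\Omega\|\le\Gamma,\qquad\eta I\preceq E\preceq\Gamma I .
\end{equation}
Set $b=\Gamma^2$, $\alpha=\Gamma^{-8}$ and
\begin{equation}
\label{eq:ABQ}
A=\alpha I+\Omega-b^2E,\qquad B=bI,\qquad Q=b^2E^2-E\Omega-\Omega^\T E .
\end{equation}

\begin{prop}
\label{prop:system}
The matrix $A$ is Hurwitz, $Q\succ0$, equality holds in \eqref{eq:ric}, and $\sigma=\alpha$.
\end{prop}
\begin{proof}
We have $A+A^\T=2\alpha I-2b^2E\prec0$ and $Q\succeq(\Gamma^4\eta^2-2\Gamma^2)I\succ0$. Substitution gives equality in \eqref{eq:ric}, so $\sigma\le\alpha$.

Let $\xi$ be a complex eigenvector of the real matrix $\Omega$, with eigenvalue $i\omega$, and let $w=bE\xi$. Then $A\xi+Bw=(\alpha+i\omega)\xi$ and $\xi^*Q\xi=|w|^2$. If $(E',\alpha')$ satisfies \eqref{eq:ric}, then
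\[
2\alpha\,\xi^*E'\xi=2\re\xi^*E'(A\xi+Bw)+\xi^*Q\xi-|w|^2\le2\alpha'\xi^*E'\xi .
\]
So $\alpha\le\alpha'$.
\end{proof}

In terms of $v=w-bEx$ and the \emph{level} $h=V(x)+x_q$, the system reads
\begin{equation}
\label{eq:normal}
\dot x=(\alpha I+\Omega)x+bv,\qquad\dot h=2\alpha V(x)-|v|^2 .
\end{equation}
Admissibility means $h\ge V(x)$. For these systems we write $\reach(t)=\reach(\parabol(E,1),t)$. An \emph{orbit} is a curve $y(t)=e^{t\Omega}y(0)$.

\subsection{Inner bound}
\begin{lem}
\label{lem:inner}
Let $\kappa\in[1/2,1]$. If some nonzero orbit satisfies $\min_tV(y)\ge\kappa\max_tV(y)$, then
\[
\parabol\bigl(E,\tfrac14e^{2(\kappa-\eta)\alpha t}\bigr)\subseteq\reach(t)\qquad\text{for all }t\ge2 .
\]
\end{lem}
\begin{proof}
We concatenate three motions.

\emph{Growth.}
Normalize the orbit so that $\kappa\le V(y)\le1$, and let $\beta=(\kappa-\eta)\alpha$. Take $x(t)=e^{\beta t}y(t)$ and $h(0)=1$. This corresponds to $v=(\beta-\alpha)x/b$, and
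\[
|v|^2\le\frac{\alpha^2}{\eta b^2}e^{2\beta t}\le2\alpha\eta e^{2\beta t}.
\]
By \eqref{eq:normal}, $\dot h\ge2\beta e^{2\beta t}$. Hence $h(t)\ge e^{2\beta t}\ge V(x(t))$, and the motion is admissible.

\emph{Return to $x=0$.}
From a state $\xi$ with level $h_1\ge V(\xi)$, follow $x(s)=(1-s)\xi$ for $0\le s\le1$. The required input satisfies $|v|\le(1+\alpha+\Gamma)|\xi|/b\le2|\xi|/\Gamma$, so
\begin{equation}
\label{eq:cheap}
|v|^2\le V(\xi)/2 .
\end{equation}
Thus $h(s)\ge(1-s/2)h_1\ge V(x(s))$. The motion is admissible and ends at $x=0$ with level at least $h_1/2$.

\emph{Transfer to a target.}
Let the target have state $\xi$ and level $h_1\ge V(\xi)$. Follow $x(s)=s\xi$, for which \eqref{eq:cheap} holds again, and solve for $h$ backward from $h(1)=h_1$. Then
\[
h(s)\ge h_1-2\alpha(1-s)V(\xi)\ge sV(\xi)\ge V(x(s)),\qquad h(0)\le\tfrac32h_1 .
\]

Run the first motion until time $t-2$, and then the second. By dilation, every point $(0,r)$ with $0\le r\le\frac12e^{2\beta(t-2)}$ lies in $\reach(t-1)$. The third motion then reaches every target of level at most $\frac13e^{2\beta(t-2)}$. This number is at least $\frac14e^{2\beta t}$.
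\end{proof}

\subsection{Outer bound}
\begin{lem}
\label{lem:outer}
Let $\kappa\in[1/2,1]$. If every orbit satisfies $\langle V(y)\rangle\le\kappa\max_tV(y)$, then
\[
\reach(t)\subseteq\parabol\bigl(E,2e^{2(\kappa+\eta)\alpha t}\bigr)\qquad\text{for all }t\ge0 .
\]
\end{lem}
\begin{proof}
Admissible solutions satisfy $0\le h$ and $\dot h\le2\alpha h$. We claim that
\begin{equation}
\label{eq:period}
h(2\pi)\le\bigl(1+4\pi\alpha(\kappa+\eta)\bigr)h(0).
\end{equation}
This is clear if $h(0)=0$, so by dilation assume $h(0)=1$. On $[0,2\pi]$ we have $V(x)\le h\le e^{2\alpha t}\le2$. Let $D=\int_0^{2\pi}|v|^2$. If $D\ge8\pi\alpha$, then \eqref{eq:normal} gives $h(2\pi)\le1$.

Suppose $D<8\pi\alpha$. Write $e^{-\alpha t}x(t)=y(t)+z(t)$, where $y$ is the orbit of $x(0)$. Variation of constants gives $|z|\le b\sqrt{2\pi D}$, so
\[
V(z)\le2\pi\Gamma b^2D\le16\pi^2\Gamma^{-3}\le(\eta/10)^2 .
\]
Since $\sqrt V$ is a norm and $V(y+z)\le1$, we get $\sqrt{V(y)}\le1+\eta/10$ over the whole period. The hypothesis and Minkowski's inequality give
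\[
\langle V(y+z)\rangle^{1/2}\le\sqrt\kappa\,(1+\eta/10)+\eta/10\le\sqrt\kappa+\eta/5 .
\]
Hence $\langle V(x)\rangle\le e^{4\pi\alpha}(\kappa+\eta/2)\le\kappa+\eta$. Integrating \eqref{eq:normal} proves \eqref{eq:period}.

Apply \eqref{eq:period} on each complete period in $[0,t]$. The remaining interval multiplies $h$ by at most $e^{4\pi\alpha}\le2$.
\end{proof}

\subsection{Main result}
\begin{thm}[Solution to Problem~\ref{pb:one}]
\label{thm:main}
Fix $\eps\in(0,1/4)$. Consider rational systems \eqref{eq:sys} with $m=n$, $A$ Hurwitz, $Q\succ0$ and $\sigma=1$, given with a rational $E\succ0$ such that
\[
A^\T E+EA+EBB^\T E+Q=2E .
\]
Let $P(t)=\parabol(E,e^{2t})$, so that $\reach(P(0),t)\subseteq P(t)$. It is NP-hard to distinguish
\begin{itemize}
\item[(i)] $P\bigl((1-\eps)t\bigr)\subseteq\reach(P(0),t)$ for all $t\ge2/\eps$
\end{itemize}
from
\begin{itemize}
\item[(ii)] $\reach(P(0),t)\subseteq P\bigl((\tfrac12+\eps)t\bigr)$ for all $t\ge2/\eps$.
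\end{itemize}
In particular, $\lambda$ is NP-hard to approximate within any constant factor below $2$.
\end{thm}
\begin{proof}
Fix a rational $\eta\in(0,\eps/10]$ and take a tone system from Theorem~\ref{thm:tones}. Let $V(x)=F(x)+\eta|x|^2$. Let $\Gamma$ be the least integer that is at least $N+1$, $\max_j\omega_j$ and $100/\eta$. Then \eqref{eq:Gamma} holds, and \eqref{eq:ABQ} is computable in polynomial time.

If the tone system is $\eta$-flat, some orbit has $V(y)/|y|^2\in[\frac12,\frac12+2\eta]$. Lemma~\ref{lem:inner} applies with $\kappa=1-4\eta$.

If it is $\eta$-peaked, every orbit has $\langle V(y)\rangle=(\frac12+\eta)|y|^2$ and $\max_tV(y)\ge|y|^2$. Lemma~\ref{lem:outer} applies with $\kappa=\frac12+\eta$.

Now take $\alpha t$ as the new time. This replaces $(A,B,Q)$ by the rational matrices $(\Gamma^8A,\Gamma^4B,\Gamma^8Q)$. By Property~\ref{prop:system}, they have the stated form. For $t\ge2/\eps$, the two conclusions become
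\[
\parabol\bigl(E,\tfrac14e^{2(1-5\eta)t}\bigr)\subseteq\reach(P(0),t)
\quad\text{and}\quad
\reach(P(0),t)\subseteq\parabol\bigl(E,2e^{2(1/2+2\eta)t}\bigr).
\]
Since $5\eta\le\eps/2$ and $e^{\eps t}\ge4$, they imply (i) and (ii) respectively.

Finally, (i) gives $\lambda\ge1-\eps$ and (ii) gives $\lambda\le\frac12+\eps$. The ratio of these bounds tends to $2$ as $\eps\to0$.
\end{proof}

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{itemize}
\item[(a)] Let $c<2$. Suppose that a polynomial-time verifier accepts certificates only for true bounds $\lambda\le\hat\lambda$. Suppose also that every system \eqref{eq:sys} has an accepted certificate of polynomial size with $\hat\lambda\le c\lambda$. Then $\mathsf{NP}=\mathsf{coNP}$.
\item[(b)] Replace the second equation of \eqref{eq:sys} by $\dot x_q=-\frac32x_q+x^\T Qx-|w|^2$. It is coNP-hard to decide whether $|x|^2+x_q$ decays exponentially, uniformly over admissible solutions starting in a bounded set.
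\end{itemize}
\end{corollary}
\begin{proof}
(a) Choose $\eps$ with $c(\frac12+\eps)<1-\eps$. A formula is unsatisfiable exactly when its system has an accepted certificate of polynomial size with $\hat\lambda<1-\eps$.

(b) Take $\eps=1/8$ and replace $A$ by $A-\frac34I$. The admissible solutions of the new system are $(e^{-3t/4}x,e^{-3t/2}x_q)$, where $(x,x_q)$ is admissible for the old one. Their growth rate is at least $1/8$ in case (i) and at most $-1/8$ in case (ii).
\end{proof}

Part (a) covers barrier and sum-of-squares certificates \cite{prajna,henrion} written with polynomially many bits, however long it takes to find them. The constraint in (b) is the norm-bound IQC with weight $e^{3t/2}$, a continuous-time form of the weighted IQCs of \cite{boczar}.

\begin{rem}[Time-varying scalings]
On the systems \eqref{eq:ABQ}, intersecting all the paraboloids of \cite{rousse} gains at most a constant factor. Each has the form $\{p_t(x)+x_q\le0\}$ with $p_0=\gamma_0(V-1)$ and $\gamma_0\ge1$. For some $\gamma(t)\ge0$, the inequality $\frac{d}{dt}(p_t(x)+x_q)\le\gamma p_t(x)$ holds along all solutions, admissible or not. This inequality can be averaged over a family of solutions. If the mean of $x_q$ stays nonnegative, the mean of $p_t(x)+x_q$ stays nonpositive once it starts so.

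Take the family $x=e^{\alpha t}y(t+\theta)$, $x_q(0)=0$, where $\theta$ is uniform and $\langle V(y)\rangle=1$. Its mean level is $e^{2\alpha t}$ and its mean $x_q$ is zero. The estimates for the last two motions in Lemma~\ref{lem:inner} are linear in $h$ and $V$, so they hold for means. These motions bring the whole family to a common state. Hence the intersection contains $\parabol(E,\frac14e^{2\alpha t})$ for $t\ge2$, whatever the frequencies.

In the peaked case, this set is exponentially larger than $\reach(t)$. So the assumptions of the exactness result \cite[Theorem~3]{rousse} cannot be dropped.
\end{rem}

\section{Small Data and Two Constraints}
\label{sec:small}
The frequencies \eqref{eq:freq} are exponentially large. This section uses a second family, of polynomial size.

\subsection{Frequencies from a graph}
Fix a rational $\eps\in(0,1/8]$. By \cite{hastad,zuckerman}, it is NP-hard to distinguish graphs on $N$ vertices with independence number at least $N^{1-\eps}$ from those with independence number at most $N^\eps$. Given such a graph, with $N$ large, let $\omega_j=j+2Nj^2$. Define $\Omega$ as before, and let
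\[
W(x)=\re\Bigl(\sum_jx_j^2+N\sum_{\{j,l\}\text{ edge}}x_jx_l\Bigr).
\]
In real coordinates, $W(x)=x^\T Sx$ with $S$ symmetric. We have $\|S\|\le N^2$ and $\|\Omega\|\le3N^3$. The mean of $W$ along every orbit is zero.

\begin{prop}
\label{prop:graph}
If the independence number is at least $N^{1-\eps}$, some nonzero orbit satisfies $|W(y)|\le N^{\eps-1/2}|y|^2$ for all $t$. If it is at most $N^\eps$, every orbit satisfies $\max_tW(y)\ge\frac14N^{-\eps}|y|^2$.
\end{prop}
\begin{proof}
Let $T$ be an independent set with $|T|\ge N^{1-\eps}$. Choose $x$ supported on $T$ with $x_j^2=s_j/|T|$ for random signs $s_j$. Then $|x|=1$ and $W(e^{t\Omega}x)=|T|^{-1}\sum_{j\in T}s_j\cos2\omega_jt$. At a fixed time, its modulus exceeds $\frac12N^{\eps-1/2}$ with probability at most $2\exp(-N^\eps/8)$. Its Lipschitz constant is at most $6N^3$. A union bound over $N^5$ equally spaced times proves the first claim.

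For the second, let $|x|=1$ and $\mu=\max_tW(e^{t\Omega}x)$. The sum $\omega_j+\omega_l$ determines $j+l$ and $j^2+l^2$, hence $\{j,l\}$. So the terms of $W(e^{t\Omega}x)$ have distinct frequencies. The function $\mu-W(e^{t\Omega}x)$ is nonnegative with mean $\mu$, so each term has amplitude at most $2\mu$.

The set $T=\{j:|x_j|^2\ge1/(2N)\}$ carries at least half of $|x|^2$. If $T$ contains an edge, the term of that edge has amplitude at least $1/2$. Otherwise $|T|\le N^\eps$, and some $|x_j|^2$ is at least $\frac12N^{-\eps}$.
\end{proof}

\subsection{One constraint}
\begin{thm}
\label{thm:small}
It is NP-hard to approximate within a factor $2^n$ the supremum of the first coordinate of $x$ over $\reach(\parabol(E,1),t)$. This holds even if $A$ is Hurwitz and $A,B,Q,E,t$ are polynomially bounded.
\end{thm}
\begin{proof}
Take $\eps=1/8$. Use Section~\ref{ssec:system} with $n=2N$, $E=I+S/(2N^2)$, $\eta=N^{-3}$ and $\Gamma=N^4$. In the first case of Property~\ref{prop:graph}, Lemma~\ref{lem:inner} applies with $\kappa_1=1-N^{-19/8}$. In the second, Lemma~\ref{lem:outer} applies with $\kappa_2=1-N^{-17/8}/16$. For large $N$, $\kappa_1-\kappa_2\ge3\eta$.

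The first coordinate has maximum $\sqrt{r(E^{-1})_{11}}$ on $\parabol(E,r)$. At time $t=3N/(\eta\alpha)=3N^{36}$, the two bounds differ by a factor of at least $e^{3N}/\sqrt8>2^{n+1}$. They have polynomially many digits and can be evaluated to any fixed relative accuracy in polynomial time.
\end{proof}

\subsection{Two constraints}
Consider now
\begin{equation}
\label{eq:two}
\dot x=Ax+B_1w_1+B_2w_2,\qquad\dot x_{q,i}=x^\T Q_ix-|w_i|^2\quad(i=1,2),
\end{equation}
with $Q_i\succeq0$. Admissibility requires $x_{q,1}\ge0$ and $x_{q,2}\ge0$. Let $h=|x|^2+x_{q,1}+x_{q,2}$. The growth rate is $\lambda=\limsup_t\frac1{2t}\log\sup h(t)$, where the supremum is over admissible solutions with $h(0)\le1$.

\begin{thm}[Solution to Problem~\ref{pb:two}]
\label{thm:two}
For every fixed $c\in(0,1/2)$, the growth rate of \eqref{eq:two} is NP-hard to approximate within a factor $n^c$. This holds even if $A$ is Hurwitz and the data are polynomially bounded.
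\end{thm}
\begin{proof}
Choose $\eps$ with $c<\frac12-3\eps$. Let $n=2N$, $\Gamma=N^4$, $b=\Gamma^2$, $\alpha=\Gamma^{-12}$ and $k=\lceil N^{1/2-2\eps}\rceil$. Then $k$, $\|S\|$ and $\|\Omega\|$ are at most $\Gamma$. Set
\[
A=(\alpha-2b^2)I+\Omega,\qquad B_1=B_2=bI,\qquad Q_i=b^2I\pm k(S\Omega+\Omega^\T S),
\]
with the upper sign for $i=1$. The matrix $A$ is Hurwitz and $Q_i\succ0$. With $v_i=w_i-bx$, we have
\begin{align}
\dot x&=(\alpha I+\Omega)x+b(v_1+v_2),\notag\\
\dot x_{q,i}&=\pm2k\,x^\T S\Omega x-2b\,x^\T v_i-|v_i|^2,\label{eq:qi}\\
\dot h&=2\alpha|x|^2-|v_1|^2-|v_2|^2.\label{eq:htwo}
\end{align}

\emph{Large independence number.}
Let $\eta=N^{\eps-1/2}$, so that $8k\eta\le1$ for large $N$. Take a unit orbit $y$ such that $g=W(y)$ satisfies $|g|\le\eta$. Follow $x=e^{\alpha t/2}y$, using $v_1=v_2=-\alpha x/(4b)$. By \eqref{eq:qi},
\[
\dot x_{q,i}\ge e^{\alpha t}\Bigl(\pm k\dot g+\frac\alpha4\Bigr)\ge\frac{d}{dt}\bigl(ke^{\alpha t}(\eta\pm g)\bigr).
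\]
Starting from $x_{q,i}(0)=k(\eta\pm g(0))$, both constraints hold forever. After a dilation, this gives $\lambda\ge\alpha/2$.

\emph{Small independence number.}
Consider an admissible solution on $[0,2\pi]$ with $h(0)=1$. Then $h\le2$ on this interval. Let $D=\int_0^{2\pi}(|v_1|^2+|v_2|^2)$. If $D\ge8\pi\alpha$, then $h(2\pi)\le1$ by \eqref{eq:htwo}.

Otherwise $\int_0^{2\pi}|v_i|=O(\Gamma^{-6})$, with absolute implied constants. Let $y$ be the orbit of $x(0)$. Variation of constants gives $|x-y|=O(\Gamma^{-4})$. Compare \eqref{eq:qi} with $\frac{d}{dt}W(y)=2y^\T S\Omega y$. Since $k\|S\|\|\Omega\|\le\Gamma^3$, the quantity $x_{q,1}-kW(y)$ varies by $O(\Gamma^{-1})$ over the period. This is at most $1$ for large $N$.

As $0\le x_{q,1}\le2$, it follows that $kW(y)$ varies by at most $3$. Since $W(y)$ has mean zero, Property~\ref{prop:graph} gives $|y|^2\le12N^\eps/k$. So $|x|^2\le13N^{3\eps-1/2}$ throughout the period, and
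\[
h(2\pi)\le1+4\pi\alpha\cdot13N^{3\eps-1/2}.
\]
Iterating over periods gives $\lambda\le13N^{3\eps-1/2}\alpha$.

The two bounds on $\lambda$ differ by the factor $N^{1/2-3\eps}/26$, which exceeds $n^c$ for large $N$.
\end{proof}

\section{Conclusion}
With one norm-bound IQC, a single paraboloid estimates the growth rate of the reachable set within a factor of two. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time method guarantees a smaller constant. With two such constraints, no constant factor is achievable. These are worst-case statements, and refinements can still help on particular systems.

Three questions remain open here. Theorem~\ref{thm:main} uses a disturbance of growing dimension, and we do not know the threshold for a scalar disturbance. It also uses widely separated time scales, and Theorem~\ref{thm:small} does not determine the best factor for $\lambda$ with polynomially bounded data. Finally, we have no approximation algorithm to match the exponent $1/2$ in Theorem~\ref{thm:two}.

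\begin{thebibliography}{99}

\bibitem{rousse}
P.~Rousse, P.-L. Garoche, D.~Henrion, Parabolic set simulation for reachability analysis of linear time-invariant systems with integral quadratic constraint, arXiv:1902.10982.

\bibitem{savkin}
A.~V. Savkin, I.~R. Petersen, Recursive state estimation for uncertain systems with an integral quadratic constraint, IEEE Transactions on Automatic Control 40 (1995) 1080--1083.

\bibitem{jonsson}
U.~J\"onsson, Robustness of trajectories with finite time extent, Automatica 38 (2002) 1485--1497.

\bibitem{seiler}
P.~Seiler, R.~M. Moore, C.~Meissen, M.~Arcak, A.~Packard, Finite horizon robustness analysis of LTV systems using integral quadratic constraints, Automatica 100 (2019) 135--143.

\bibitem{treil}
A.~Megretski, S.~Treil, Power distribution inequalities in optimization and robustness of uncertain systems, Journal of Mathematical Systems, Estimation, and Control 3 (1993) 301--319.

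\bibitem{megretski}
A.~Megretski, A.~Rantzer, System analysis via integral quadratic constraints, IEEE Transactions on Automatic Control 42 (1997) 819--830.

\bibitem{vanscoy}
B.~Van~Scoy, L.~Lessard, Integral quadratic constraints: exact convergence rates and worst-case trajectories, arXiv:1903.07668.

\bibitem{boczar}
R.~Boczar, L.~Lessard, A.~Packard, B.~Recht, Exponential stability analysis via integral quadratic constraints, arXiv:1706.01337.

\bibitem{braatz}
R.~D. Braatz, P.~M. Young, J.~C. Doyle, M.~Morari, Computational complexity of $\mu$ calculation, IEEE Transactions on Automatic Control 39 (1994) 1000--1002.

\bibitem{blondel}
V.~D. Blondel, J.~N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (2000) 1249--1274.

\bibitem{lizhou}
X.~Li, B.~Zhou, Sharp similarity bounds for transient peaks of matrix powers and exponentials, arXiv:2612.44172.

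\bibitem{dinur}
I.~Dinur, D.~Steurer, Analytical approach to parallel repetition, in: ACM Symposium on Theory of Computing, 2014. Numbering as in arXiv:1305.1979.

\bibitem{hastad}
J.~H{\aa}stad, Clique is hard to approximate within $n^{1-\eps}$, Acta Mathematica 182 (1999) 105--142.

\bibitem{zuckerman}
D.~Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007) 103--128.

\bibitem{briet}
J.~Bri\"et, O.~Regev, R.~Saket, Tight hardness of the non-commutative Grothendieck problem, in: IEEE Symposium on Foundations of Computer Science, 2015.

\bibitem{salem}
R.~Salem, A.~Zygmund, Some properties of trigonometric series whose terms have random signs, Acta Mathematica 91 (1954) 245--301.

\bibitem{rudin}
W.~Rudin, Trigonometric series with gaps, Journal of Mathematics and Mechanics 9 (1960) 203--227.

\bibitem{boydcrest}
S.~Boyd, Multitone signals with low crest factor, IEEE Transactions on Circuits and Systems 33 (1986) 1018--1022.

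\bibitem{desoer}
C.~A. Desoer, E.~S. Kuh, Bounds on natural frequencies of linear active networks, in: Symposium on Active Networks and Feedback Systems, Polytechnic Institute of Brooklyn, 1960.

\bibitem{brune}
O.~Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency, Journal of Mathematics and Physics 10 (1931) 191--236.

\bibitem{zhou}
K.~Zhou, J.~C. Doyle, K.~Glover, Robust and Optimal Control, Prentice Hall, 1996.

\bibitem{bbk}
S.~Boyd, V.~Balakrishnan, P.~Kabamba, A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems, Mathematics of Control, Signals, and Systems 2 (1989) 207--219.

\bibitem{prajna}
S.~Prajna, A.~Jadbabaie, Safety verification of hybrid systems using barrier certificates, in: Hybrid Systems: Computation and Control, Springer, 2004, pp. 477--492.

\bibitem{henrion}
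D.~Henrion, M.~Korda, Convex computation of the region of attraction of polynomial control systems, IEEE Transactions on Automatic Control 59 (2014) 297--312.

\end{thebibliography}
\end{document}
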